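# The Limits of Learning Winning Coalitions under Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifying the winning coalitions of an arbitrary simple game takes exponentially many examples. Procaccia and Rosenschein found that some constraints on the game, such as the presence of a dictator or a junta, remove this difficulty, while others, such as properness, do not. The constraints that helped all exclude majority rule. It is natural to ask whether a better choice of axioms could admit majority voting and still make learning feasible.

We answer this question for all constraints that refer to at most $k$ coalitions at a time and admit every weighted majority game on $n$ players. For $4\le k\le n$, the smallest VC dimension that such constraints can achieve is $k^{\Theta(n/k)}$. Polynomially many examples can therefore suffice exactly when $k=\Omega(n)$, and every finite system of universal axioms satisfied by majority rule leaves the dimension exponential. Efficient learning has a later, sharp threshold. Assuming that learning with errors is hard for a subexponential modulus, it is impossible for $k\le n-n^{1-\eta}$, where $\eta>0$ is a constant, even with membership queries. For $k=n+1$ it is possible.

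## 1 Introduction

An agent that has not been told the rules of a cooperative game may try to learn them from experience. Procaccia and Rosenschein [21] studied this task for *simple* games, where every coalition either wins or loses, in the Probably Approximately Correct (PAC) model. They showed that simple games on $n$ players have Vapnik-Chervonenkis (VC) dimension $\binom{n}{\lfloor n/2\rfloor}$, and looked for game-theoretic constraints that reduce it. A dictator brings the dimension down to $\lfloor\log n\rfloor$, and a junta to $n$. Properness and the absence of dummy players leave it exponential.

Later work has treated further classes. Balcan, Procaccia and Zick [1] examined many families of cooperative games, and noted that weighted voting games are easy to learn because they are halfspaces. For classes of Boolean functions closed under composition, the dimension is either at most linear or exponential [3]. These results do not say how much an *axiom* about winning coalitions can help a learner.

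Consider an observer who records the decisions of a council. She may have no reason to believe that its members carry numerical weights. She may nevertheless know that a coalition and its complement never both win, or that two winning coalitions cannot both become losing by exchanging members. Each such piece of knowledge concerns a few coalitions at a time. We call a class of games *$k$-local* if it is defined by constraints that each concern at most $k$ coalitions. There is no limit on the number or form of the constraints. We ask only that they not rule out any weighted majority game.

We prove that for $4\le k\le n$, the minimum over all such classes $\mathcal C$ satisfies

$$\min_{\mathcal C}\ \text{VC-dim}(\mathcal C)=k^{\Theta(n/k)}.$$

This order is attained by the *trade robustness* axioms of Taylor and Zwicker [24]. We then show, under the learning with errors (LWE) assumption, that polynomial-time learning requires $k=(1-o(1))n$. Table 1 summarizes the results.

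| Coalitions per constraint | Polynomially many examples | Polynomial time |
|---|---|---|
| $k=o(n)$ | impossible | impossible |
| $\Omega(n)\le k\le n-n^{1-\eta}$ | possible | impossible, assuming LWE |
| $k\ge n+1$ | possible | possible |

Table 1: What the best $k$-local constraints can achieve if they admit all weighted majority games. The last row follows from classical facts.

The closest earlier work concerns the characterization of weighted games. No bounded amount of trade robustness implies weightedness [25, 12], and Han [13] recently showed that trades of length $n^{(1/2+o(1))n}$ can be needed. Hellerstein [15] proved that threshold functions have no finite equational characterization in the sense of [8]; see also [4]. Moss and Pedersen [19] proved a related theorem for majority judgments. These results show that bounded constraints must let *some* non-weighted game through. That alone is no obstacle to learning, since a class can be larger than the weighted games and still be easy to learn. We quantify how much must be let through. We know of no earlier superpolynomial learning lower bound even for the trade robust classes.

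Our hard games arise by breaking the ties of a weighted vote, a device used in [25, 12, 13]. For the statistical bound we find weights with very many tied coalitions, any $k$ of which are affinely independent. When $k$ is close to $n$, only polynomially many coalitions can be independent in this sense. For the computational bound we therefore allow dependencies, and force every minimal dependency among at most $k$ tied coalitions to have small coefficients. This is the main technical step. Homomorphic encryption [9] then supplies a pseudorandom way of breaking ties that no such dependency contradicts.

Section 2 collects definitions and known results. Section 3 contains our theorems and their proofs, and Section 4 concludes.

## 2 Preliminaries

We begin with simple games and local constraints, and then recall the learning model. The last two subsections state our cryptographic assumption and two inequalities. Logarithms are to base 2.

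### 2.1 Simple Games and Local Constraints

Let $N=\{1,\dots,n\}$ be the set of players. A *simple game* declares each coalition $C\subseteq N$ winning or losing, so that $\emptyset$ loses, $N$ wins, and supersets of winning coalitions win. It is *constant-sum* if exactly one of $C$ and $N\setminus C$ wins, for every $C$. A player is a *dummy* if removing her never turns a winning coalition into a losing one.

Write $w(C)=\sum_{i\in C}w_i$. A simple game is *weighted* if, for some nonnegative weights, $C$ wins exactly when $w(C)\ge1$. A coalition is *tied* under $w$ if $w(C)=w(N\setminus C)$. A *weighted majority game* is given by positive weights with no tied coalition, and $C$ wins when $w(C)>w(N\setminus C)$. Such a game is weighted and constant-sum.

**Definition 1.** A class $\mathcal C$ of simple games on $N$ is *$k$-local* if for every simple game outside $\mathcal C$ there is a set of at most $k$ coalitions on which it agrees with no member of $\mathcal C$. The class is *inclusive* if it contains all weighted majority games on $N$.

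Equivalently, a $k$-local class consists of the simple games that satisfy some list of constraints, each depending on the status of at most $k$ coalitions. In the language of query learning, non-membership has certificates of size $k$ [16, 15]. A $k$-local class is also $(k+1)$-local.

A *trade of length $j\ge1$* consists of $j$ winning and $j$ losing coalitions, with repetitions allowed, such that each player occurs equally often in the two lists. A game is *$h$-trade robust* if it has no trade of length at most $h$. Let $\mathcal T_{n,h}$ be the class of these games.

**Remark 2.** The class $\mathcal T_{n,h}$ is $2h$-local. It is inclusive, since the two lists of a trade have the same total weight.

### 2.2 The PAC Model and VC Dimension

A learner receives coalitions drawn independently from an unknown distribution and labeled by an unknown game in $\mathcal C$. For every distribution and every such game, it must output, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. The hypothesis may be any Boolean circuit. A learner for a sequence of classes $(\mathcal C_n)$ is *efficient* if it runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. A *membership query* asks for the label of a coalition of the learner's choice.

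A set of coalitions is *shattered* by $\mathcal C$ if every labeling of it is realized by a member of $\mathcal C$. The size of a largest shattered set is $\text{VC-dim}(\mathcal C)$.

**Theorem 3** ([2, 7])**.** *A class of VC dimension $d\ge2$ can be learned from $O\big(\frac d\epsilon\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\big)$ examples. For $\epsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega(d/\epsilon)$ examples.*

### 2.3 Learning with Errors

Only our computational lower bound uses the following assumption. It is Regev's LWE problem [22] with a subexponential ratio of modulus to noise, as commonly assumed for leveled homomorphic encryption. *Indistinguishable* means that polynomial-size circuits have negligible distinguishing advantage.

**Assumption 4.** There are a rational $\gamma\in(0,1)$ and efficiently samplable distributions $\chi_\nu$ on the integers in $[-\nu,\nu]$ with the following property. Let $L=\lfloor\nu^\gamma\rfloor$ and $Q=2^L$, and let $M$ be polynomially bounded in $\nu$. For uniform $A\in\mathbb Z_Q^{\nu\times M}$, uniform $\sigma_0\in\mathbb Z_Q^\nu$ and $e\sim\chi_\nu^M$, the pair $(A,\ \sigma_0^TA+e^T)$ is indistinguishable from uniform.

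This assumption implies the existence of *pseudorandom functions* [10, 14, 11]. These are polynomial-time computable functions $F_K:\{0,1\}^\ell\to\{-1,1\}$, indexed by keys $K\in\{0,1\}^\ell$, such that an oracle for $F_K$ with uniform $K$ is indistinguishable from an oracle for a uniformly random function.

### 2.4 Two Inequalities

**Lemma 5** (see [5])**.** *An integer-valued random variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$.*

**Theorem 6** (Hypercontractivity; see [20, Chapter 9])**.** *If $Y$ is a polynomial of degree at most 2 in independent uniform signs and $t\ge2$, then $\mathbb E|Y|^t\le(t-1)^t(\mathbb EY^2)^{t/2}$.*

## 3 Results

Let $\Lambda(n,k)$ be the least VC dimension of an inclusive $k$-local class on $n$ players.

**Theorem 7.**

1. *There are constants $c_k\ge1/6$, with $c_k\ge 1/2-o(1)$ as $k\to\infty$, such that for $4\le k\le n$ and $h=\lfloor k/2\rfloor$,*
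$$\frac{k^{c_k(n-k)/k}}{4n^2}\ \le\ \Lambda(n,k)\ \le\ \text{VC-dim}(\mathcal T_{n,h})\ \le\ h\,(5h)^{n/(2h)}.$$
*Moreover, $\log\Lambda(n,k)=\Theta\big(\frac nk\log k\big)$ uniformly in this range.*

2. *Under Assumption 4 there is a constant $\eta>0$ with the following property. If each $\mathcal C_n$ is inclusive and $\lfloor n-n^{1-\eta}\rfloor$-local, then $(\mathcal C_n)$ has no efficient learner, even with membership queries. The same conclusion holds for $\mathcal T_{n,h(n)}$ whenever $h(n)\le2^{n^\eta}$.*

3. *The weighted games form an inclusive $(n+1)$-local class that has an efficient learner.*

Part 3 is classical, and we dispose of it first. Given a simple game, associate with each coalition the convex set of those $w\in\mathbb R^n_{\ge0}$ that label it correctly. If the game is not weighted, these finitely many sets have empty intersection. By Helly's theorem, some subfamily of at most $n+1$ of them has empty intersection, which proves locality. Halfspaces are efficiently learnable by linear programming [2].

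Section 3.1 describes the games used in both lower bounds. Section 3.2 proves part 1, and Sections 3.3 and 3.4 prove part 2.

### 3.1 Breaking Ties

A *slice* is a nonempty set $S=\{x\in\{0,1\}^{n-2}:a\cdot x=q\}$, where $q$ is an integer and the $a_i$ are nonzero integers. A labeling $y:S\to\{-1,1\}$ is *$k$-separable* if for every set of at most $k$ points of $S$ there is an affine function $f$ with $y(x)f(x)>0$ on that set.

We turn a labeled slice into a game, using a constant-sum version of the construction in [25, 12, 13]. Complementing coordinates preserves affine independence and separability, so we may assume that all $a_i$ are positive. Put $A=\sum_ia_i$, so that $0\le q\le A$, and define positive weights

$$w_i=a_i\quad(i\le n-2),\qquad w_{n-1}=A-q+1,\qquad w_n=q+1.\tag{1}$$

For $x\in\{0,1\}^{n-2}$ let $C_x=\{i:x_i=1\}\cup\{n-1\}$. Then

$$w(C_x)-w(N\setminus C_x)=2(a\cdot x-q).\tag{2}$$

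A coalition containing both $n-1$ and $n$ outweighs its complement. Hence the tied coalitions are precisely the $C_x$ with $x\in S$, and their complements.

The game $v_y$ is defined as follows. An untied coalition wins if it outweighs its complement. For $x\in S$, the winner of the pair $\{C_x,N\setminus C_x\}$ is $C_x$ if $y(x)=1$, and $N\setminus C_x$ otherwise; the other member loses. Since the weights are positive, $v_y$ is a constant-sum simple game.

**Lemma 8.** *If $y$ is $k$-separable, then $v_y$ belongs to every inclusive $k$-local class.*

*Proof.* It suffices to match $v_y$ on any given $k$ coalitions by a weighted majority game. The tied coalitions among them come from at most $k$ points of $S$. Let $f(x)=a'\cdot x-q'$ have the sign of $y$ on these points.

Replace $(a,q)$ in (1) by $(a+\lambda a',q+\lambda q')$, for a small $\lambda>0$. The weights remain positive, and untied coalitions keep their status. By (2), each of the given ties is broken as $y$ prescribes. A further sufficiently small generic perturbation removes any remaining ties. □

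### 3.2 Sample Complexity

The upper bound adapts the entropy argument for codes for the adder channel [6].

**Proposition 9.** *For $h\ge2$, $\text{VC-dim}(\mathcal T_{n,h})\le h(5h)^{n/(2h)}$.*

*Proof.* Suppose that $m\ge h$ coalitions are shattered. Distinct $h$-element subfamilies have distinct sums of incidence vectors. Otherwise we could delete their common members, label what remains of one winning and of the other losing, and obtain a trade.

The sum over a uniformly random $h$-element subfamily therefore has entropy $\log\binom mh$. Each of its $n$ coordinates is hypergeometric, with variance at most $h/4$. Since $2\pi e(h/4+1/12)\le5h$ for $h\ge 2$, Lemma 5 and subadditivity of entropy give $(m/h)^h\le\binom mh\le(5h)^{n/2}$. □

For the lower bound we need a standard Littlewood-Offord estimate. Put $\rho_j=\binom{2h}{h}4^{-h}$, where $h=\lfloor j/2\rfloor$.

**Lemma 10.** *Let $p>j\ge2$ with $p$ prime, and let $\alpha\in\mathbb F_p^j$ have no zero entry. A uniform $z\in\{0,1\}^j$ satisfies $\alpha\cdot z=0$ with probability at most $\rho_j$.*

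*Proof.* Let $\omega$ be a primitive $p$th root of unity. By Fourier inversion and the AM-GM inequality, the probability is at most

$$\frac1p\sum_{t\in\mathbb F_p}\prod_{i=1}^{2h}\left|\frac{1+\omega^{t\alpha_i}}2\right|\ \le\ \frac1p\sum_{t\in\mathbb F_p}\left|\frac{1+\omega^t}2\right|^{2h}.$$

The right side is the probability that two independent $\mathrm{Bin}(h,1/2)$ variables are congruent modulo $p$. Since $p>h$, it equals $\rho_j$. □

Define

$$\beta_k=\min_{4\le j\le k}\frac1j\log\frac1{2\rho_j},\qquad c_k=\frac{k\beta_k}{\log k}.$$

The inequality $\binom{2h}h4^{-h}\le(3h+1)^{-1/2}$ gives $2\rho_j\le\min\{j^{-1/6},(3/j)^{1/2}\}$ for $j\ge4$. The function $(\log j)/j$ decreases for $j\ge3$, and $\log(j/3)/j$ decreases for $j\ge9$. It follows that $c_k\ge1/6$ and $c_k\ge1/2-o(1)$. The case $j=4$ shows that $\beta_k<1$.

**Proposition 11.** *For $4\le k\le n$ there is a slice with at least $2^{\beta_k(n-k)}/(4n^2)$ points in which every set of at most $k$ points is affinely independent.*

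*Proof.* Let $d=n-2$ and $M=2^{\beta_k(n-k)}/n$. We need $M/(4n)$ points. If $M<16$, a one-point slice suffices, so assume $M\ge16$. Since $2^d/M\ge n$, Bertrand's postulate gives a prime $p>n$ for which $\mu=2^d/p$ lies in $[M/2,M]$.

Choose $a_0,\dots,a_d$ independently and uniformly from $\{1,\dots,p\}$, and let

$$S'=\Big\{x\in\{0,1\}^d:\ \sum_{i=1}^da_ix_i\equiv a_0\pmod p\Big\}.$$

The events $x\in S'$ are pairwise independent and have probability $1/p$. By Chebyshev's inequality, $\Pr[|S'|<\mu/2]\le4/\mu\le1/2$.

We next count minimal affinely dependent subsets of the cube over $\mathbb F_p$, exposing rows one at a time as in the study of random singular matrices [17]. Such a set has at least four points. Indeed, the coefficients of a dependency sum to zero, and among two or three distinct points some coordinate separates one point from the rest, forcing its coefficient to vanish.

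Take an ordered minimal dependent set $x^1,\dots,x^j$, where $4\le j\le k$. The matrix with columns $(1,x^i)$ has rank $j-1$, and its kernel is spanned by a vector with no zero entry. The all-ones row and some $j-2$ other rows form a basis of the row space, and so determine the kernel. There are at most $d^{j-2}2^{j(j-2)}$ choices for the positions and contents of those rows. By Lemma 10, each of the other $n-j$ rows has at most $\rho_j2^j$ possibilities. The number of ordered sets is thus at most $d^{j-2}2^{jd}\rho_j^{n-j}$.

Each of them lies in $S'$ with probability $p^{-(j-1)}$. The expected number of minimal dependent $j$-element subsets of $S'$ is therefore at most

$$\frac{2^{j-2}}{j!}\,d^{j-2}\mu^{j-1}(2\rho_j)^{n-j}\ \le\ \frac{2^{j-2}}{j!}\,(n\mu)^j(2\rho_j)^{n-k}\ \le\ \frac{2^{j-2}}{j!}.$$

The last step uses $n\mu\le2^{\beta_k(n-k)}$ and $2\rho_j\le2^{-\beta_kj}$. These bounds sum over $j\ge4$ to less than $0.27$.

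Consequently some $S'$ has at least $M/4$ points and no dependent subset of size at most $k$. Independence over $\mathbb F_p$ implies independence over $\mathbb R$. On $S'$, the integer $\sum_{i\ge1}a_ix_i$ lies in $[0,dp]$ and in a fixed residue class, so it takes at most $n$ values. Its most frequent value $q$ defines the required slice. □

*Proof of Theorem 7, part 1.* Every labeling of the slice $S$ of Proposition 11 is $k$-separable. By Lemma 8, every inclusive $k$-local class shatters $\{C_x:x\in S\}$. Together with Remark 2 and Proposition 9, this proves the displayed inequalities.

Let $\Phi=\frac nk\log k$. The upper bound gives $\log\Lambda=O(\Phi)$. If $n\ge10^4$ and $k\le n/100$, then $\Phi\ge50\log n$, and the lower bound gives $\log\Lambda\ge0.165\,\Phi-3\log n\ge\Phi/10$. In the remaining cases $\Phi=O(\log n)$, and the affinely independent slice $\sum_i x_i=1$ gives $\Lambda\ge n-2\ge\sqrt n$. □

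**Remark 12.** The lower bound falls by at most $n$ if we keep only the constant-sum games without dummies. Every $v_y$ is constant-sum. To exclude dummies, reserve a different point $x\in S$ for each player $i$, and label it so that the member of $\{C_x,N\setminus C_x\}$ containing $i$ wins. Removing $i$ makes that coalition lose. The unreserved points are still shattered.

For constraints written as axioms, inclusiveness follows from a much simpler condition. A *universal axiom* has the form "for all coalitions $C_1,\dots,C_r$, $\psi$ holds". Here $\psi$ is a propositional combination of statements "$T$ is winning" and "$T=T'$", whose terms are built from the $C_i$, $\emptyset$ and $N$ by union, intersection and complement. Properness and $h$-trade robustness are expressed by such axioms. So is the existence of a junta, which says that the intersection of two winning coalitions wins.

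**Corollary 13.** *Suppose that a finite set of universal axioms holds for unweighted majority rule on $m$ players, for infinitely many odd $m$. Then the simple games on $n$ players that satisfy the axioms have VC dimension $2^{\Omega(n)}$. This remains true among constant-sum games without dummies.*

*Proof.* Each instance of an axiom depends on boundedly many coalitions, so the class is $k$-local for a constant $k\ge4$. We show that it is inclusive.

Take a weighted majority game with weights $w$. For a sufficiently large $m$ as in the hypothesis, divide $m$ voters into $n$ nonempty blocs whose proportions approximate $w_i/w(N)$. Since $w$ has no ties, a coalition wins exactly when its blocs contain a majority of the voters. The map from a coalition to the union of its blocs is injective, and preserves the Boolean operations and winning. Hence the game satisfies the axioms. Now apply part 1 of Theorem 7 and Remark 12. □

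In particular, for each fixed $h$ there are $2^{2^{\Omega(n)}}$ games that are $h$-trade robust, whereas only $2^{O(n^2)}$ games are weighted.

### 3.3 Forcing Small Dependencies

We now construct a map into $(1+o(1))k$ bits such that all minimal dependencies among at most $k$ of its values have small coefficients. To fit inside a slice, the map must be defined by linear equations with few auxiliary bits. We use the binary digits of random linear forms, since a single equation determines all the digits of an integer.

Let $\ell$ be sufficiently large, let $U=\{0,1\}^\ell$, and let $1\le k\le2^{\ell-2}$. Put

$$t=2\ell^2,\qquad D=8t^2,\qquad g=\ell(3\ell+2D),\qquad R=2\ell g,\qquad s=\lceil k/\ell\rceil.$$

It is important that $R$ is a polynomial in $\ell$ that does not depend on $k$.

Identify $U$ with the field of order $2^\ell$, and write $\varphi(u)=(1,u,\dots,u^{2t-1})$ as a vector of $r=2t\ell$ bits. By the Vandermonde determinant, the vectors $\varphi(u)$ for any $2t$ distinct values of $u$ are linearly independent over $\mathbb F_2$. Define two random maps:

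- $H_1(u)$ consists of the $k+s+\ell$ binary digits of the integer $b\cdot\varphi(u)$, where $b$ is uniform in $\{0,\dots,2^{k+s}-1\}^r$.
- $H_2(u)$ consists of the $s+\ell$ binary digits of the integer $b'\cdot(1,H_1(u))$, where $b'$ is independent of $b$ and uniform in $\{0,\dots,2^s-1\}^{k+s+\ell+1}$.

Both inner products have at most $2^\ell$ terms, so these numbers of digits suffice.

For a map $X$ from $U$ to bit vectors and a set $V\subseteq U$, let $M_X(V)$ be the real matrix with columns $(1,X(u))$, $u\in V$. Call $V$ *small* if $1\le|V|\le k$. There are at most $2^{\ell k}$ small sets.

**Lemma 14.** *With probability at least $1-2^{2-\ell}$, every small $V$ satisfies $\dim\ker M_{H_1}(V)<D$.*

*Proof.* Fix $V$. Write $b=\sum_{i=0}^{k+s-1}2^ib^{(i)}$ with $b^{(i)}\in\{0,1\}^r$, and reveal $b^{(0)},b^{(1)},\dots$ in order. Modulo 2, digit $i$ of $b\cdot\varphi(u)$ is $b^{(i)}\cdot\varphi(u)$ plus a carry determined by the earlier steps. Let $\xi_i(u)$ be $1$ or $-1$ according as this digit is $0$ or $1$. Conditional on the earlier steps, the signs $(\xi_i(u))_{u\in V}$ are uniform and $2t$-wise independent. The vector $\xi_i$ lies in the row space of $M_{H_1}(V)$.

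At step $i$, let $\Pi$ be the orthogonal projection of $\mathbb R^V$ onto the orthogonal complement of $\xi_0,\dots,\xi_{i-1}$, and let $D'$ be its rank. Call the step *wasted* if $D'\ge D$ and $\Pi\xi_i=0$. We have

$$\|\Pi\xi_i\|^2=D'+Y,\qquad Y=\sum_{u\ne u'}\Pi_{uu'}\,\xi_i(u)\xi_i(u').$$

Conditional on the earlier steps, $\mathbb EY^2=2\sum_{u\ne u'}\Pi_{uu'}^2\le2D'$. Since $Y^t$ has degree at most $2t$, its expectation is the same as for independent signs. As $t$ is even, Theorem 6 and Markov's inequality show that when $D'\ge D$, the step is wasted with conditional probability at most

$$\frac{\mathbb EY^t}{(D')^t}\le\Big(\frac{2t^2}{D'}\Big)^{t/2}\le2^{-t}.$$

If the kernel has dimension at least $D$, then $D'\ge D$ at every step. At most $k$ steps enlarge the span, so at least $s$ steps are wasted. This has probability at most $\binom{k+s}s2^{-ts}\le4^k2^{-2\ell k}$. Summing over all small $V$ gives at most $2^{-(\ell-2)k}$. □

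The second map eliminates the remaining dependencies that have large coefficients. The use of distinct subset sums below is borrowed from inverse Littlewood-Offord theory [23].

**Proposition 15.** *With probability at least $1-2^{3-\ell}$, the following holds for every map $X$ from $U$ to bit vectors whose coordinates include those of $H_1$ and $H_2$. If $V$ is small and $\ker M_X(V)$ is a line, then this line is spanned by an integer vector $\alpha$ with $\|\alpha\|_1\le2^R$.*

*Proof.* Fix $b$ satisfying the conclusion of Lemma 14. Fix a small $V$, and let $j=|V|$. A *candidate* is a line obtained by intersecting $\ker M_{H_1}(V)$ with $D$ spaces of the form $z^\perp$, where $z\in\{0,1\}^V$ may be zero. There are at most $2^{kD}$ candidates, and they do not depend on $b'$. Whenever $\ker M_X(V)$ is a line it is a candidate, because fewer than $D$ further rows of $M_X(V)$ suffice to cut it out.

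Call a line $\mathbb R\alpha$ *rich* if some $g$ entries of $\alpha$ have $2^g$ distinct subset sums. We first show that a rich candidate is unlikely to be orthogonal to the rows of $H_2$.

The vector $\big(b'\cdot(1,H_1(u))\bmod2^s\big)_{u\in V}$ is uniform on a subgroup $\Gamma$ of $(\mathbb Z/2^s)^V$. The matrix $M_{H_1}(V)$ has a nonsingular square submatrix $P$ of order $j'>j-D$, and $|\det P|\le k^k$. The projection of $\Gamma$ to the corresponding $j'$ coordinates contains the reduction of $P^T\mathbb Z^{j'}$ modulo $2^s$, which has index at most $|\det P|$. Therefore

$$|\Gamma|\ge2^{s(j-D)}k^{-k}.$$

View an element of $(\mathbb Z/2^s)^V$ as an array of binary digits with $s$ rows. At most $2^{j-g}$ binary rows are orthogonal to a given rich line, since the entries outside the $g$ special positions determine the rest. Hence the $s$ lowest digit rows of $H_2$ are all orthogonal to it with probability at most

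$$2^{s(j-g)}/|\Gamma|\le k^k2^{sD-sg}.$$

We have $k\le2^\ell$ and $k/\ell\le s\le k$. The sum over all small sets and all their rich candidates is thus at most

$$2^{\ell k}\cdot2^{kD}\cdot2^{\ell k}\cdot2^{kD-kg/\ell}=2^{-\ell k}.$$

Suppose that none of these events occurs, and let $M=M_X(V)$ have kernel $\mathbb R\alpha$, with $\alpha\neq0$. This line is not rich. Choose an inclusion-maximal $I\subseteq V$ such that the entries of $\theta=(\alpha_u)_{u\in I}$ have distinct subset sums. Then $1\le|I|<g$. By maximality, every entry of $\alpha$ is a combination of the entries of $\theta$ with coefficients in $\{-1,0,1\}$. So $\alpha=J\theta$, where $J$ has entries in $\{-1,0,1\}$ and its rows indexed by $I$ form the identity matrix.

Since $J$ is injective, $\ker(MJ)=\mathbb R\theta$. The matrix $MJ$ thus has rank $|I|-1$, and its entries are integers of absolute value at most $k$. Cramer's rule gives a nonzero integer vector $\theta'$ in its kernel with entries of absolute value at most $(gk)^{g-1}$. The integer vector $J\theta'$ spans $\mathbb R\alpha$, and $\|J\theta'\|_1\le(gk)^g\le2^{2\ell g}=2^R$. □

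### 3.4 Computational Complexity

Let $F:U\to\{-1,1\}$, and let $X$ map $U$ to bit vectors. An *obstruction* for $(X,F)$ is a nonzero $\alpha\in\mathbb R^U$ such that

$$\sum_u\alpha_u\,(1,X(u))=0\qquad\text{and}\qquad\alpha_uF(u)\ge0\ \text{ for all }u.$$

By Gordan's theorem of the alternative, the points $X(u)$, $u\in V$, can be strictly separated according to $F$ if and only if no obstruction is supported in $V$.

The next lemma uses the encryption scheme of Gentry, Sahai and Waters [9]. We read the encrypted bit at a scale that exceeds the noise but is far smaller than the modulus.

**Lemma 16.** *Under Assumption 4, there is a randomized polynomial-time algorithm that maps a key $K\in\{0,1\}^\ell$ to a circuit $E$ on $U$, with several output bits, such that for large $\ell$:*

1. *$(E,F_K)$ has no integer obstruction with $\|\alpha\|_1\le2^R$.*
2. *For uniform $K$, the pair $(K,E)$ is indistinguishable from $(K,E_0)$, where $E_0$ is efficiently samplable and independent of $K$.*

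*Proof.* Fix a polynomial-size NAND circuit, of depth $\tau$, that computes $(1+F_K(u))/2$ from $(K,u)$. Let $\nu$ be a power of $\ell$, take $L$ and $Q$ from Assumption 4, and put $m=(\nu+1)L$. Let $\Delta$ be the least power of two exceeding $\nu(m+1)^\tau$. Since $\log\Delta=O(\tau\log\nu)$, taking $\nu$ to be a sufficiently large fixed power of $\ell$ ensures that

$$2^{R+1}\Delta\le Q.\tag{3}$$

Let $G=I_{\nu+1}\otimes(1,2,\dots,2^{L-1})$. For $Z\in\mathbb Z_Q^{(\nu+1)\times m}$, let $G^{-1}(Z)$ be the $m\times m$ matrix of binary digits that satisfies $G\,G^{-1}(Z)=Z$. Choose $\sigma_0\in\mathbb Z_Q^\nu$ uniformly and set $\sigma=(-\sigma_0,1)$. Say that $Z$ *encodes a bit $\mu$ with noise $B$* if

$$\sigma^TZ\equiv\mu\,\sigma^TG+e^T\pmod Q\quad\text{for an integer vector $e$ with }\|e\|_\infty\le B.$$

Encode each key bit $K_i$, with noise $\nu$, by

$$Z_i=\begin{pmatrix}A_i\\ \sigma_0^TA_i+e_i^T\end{pmatrix}+K_iG,$$

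where the $A_i$ are uniform and $e_i\sim\chi_\nu^m$, all independently. Encode each input bit $u_i$ by $u_iG$.

If $Z$ and $Z'$ encode $\mu$ and $\mu'$ with error vectors $e$ and $e'$, then $G-Z\,G^{-1}(Z')$ encodes $1-\mu\mu'$ with error vector $-\mu e'-G^{-1}(Z')^Te$. Each level of NAND gates thus multiplies the noise by at most $m+1$. Evaluating the circuit gives a matrix $Z(u)$ that encodes $(1+F_K(u))/2$ with noise less than $\Delta$.

By (3), some column of $G$ equals $(0,\dots,0,2\Delta)^T$. Let $z(u)$ be the corresponding column of $Z(u)$, and let $E(u)$ list its binary digits. The circuit $E$ is built from $Z_1,\dots,Z_\ell$ alone. By Assumption 4 these matrices are indistinguishable from uniform even given $K$. This proves part 2, with $E_0$ built from uniform matrices.

For part 1, note that

$$\sigma\cdot z(u)-\Delta\equiv\zeta(u)\pmod Q,$$

where $\zeta(u)$ is an integer with $|\zeta(u)-\Delta F_K(u)|<\Delta$. Thus $0<F_K(u)\zeta(u)<2\Delta$. The left side of the congruence is an integer affine function of $E(u)$, so an integer obstruction satisfies $\sum_u\alpha_u\zeta(u)\equiv0\pmod Q$. If $\|\alpha\|_1\le2^R$, the sign conditions and (3) give $0<\sum_u\alpha_u\zeta(u)<Q$, a contradiction. □

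We now place $E$, $H_1$ and $H_2$ in a single slice. As in Kearns and Valiant [18], the examples will include intermediate results of a computation.

Fix an integer $c\ge3$ such that, for large $\ell$, the maps $E$ and $\varphi$ have NAND circuits of total size at most $\ell^{c-1}$. This choice does not involve $k$. Set

$$n=\ell^c,\qquad\eta=\frac1{2c},\qquad k=\lfloor n-n^{1-\eta}\rfloor=\lfloor n-n/\sqrt\ell\rfloor.$$

**Proposition 17.** *From $E$ one can construct, in randomized polynomial time, the equation of a slice $S=\{X(u):u\in U\}\subseteq\{0,1\}^{n-2}$, where $X$ is efficiently computable and $X(u)$ includes the bits of $u$. If $E$ is generated from $K$ as in Lemma 16, then with probability $1-o(1)$ the labeling $y(X(u))=F_K(u)$ is $k$-separable and $v_y$ has no trade of length at most $2^{n^\eta}$.*

*Proof.* Sample $b$ and $b'$. Introduce bit variables for $u$, and the following further bit variables and equations.

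- For each bit of $u$, a copy that is required to equal it.
- For each constant in the circuits for $E$ and $\varphi$, a variable that is required to equal it.
- For each NAND gate with inputs $x,x'$, an output $z$ and an auxiliary bit $z'$, with $x+x'=z'+2(1-z)$.
- The digits $\pi_i$ of $H_1$, with $\sum_i2^i\pi_i=b\cdot\varphi$.
- The digits $\pi'_i$ of $H_2$, with $\sum_i2^i\pi'_i=b'\cdot(1,\pi)$.

This uses $k+2s+O(n/\ell)=k+O(n/\ell)$ variables, which is at most $n-2$ for large $\ell$. Pad to $n-2$ with variables that are required to be zero. Each $u$ extends to exactly one Boolean solution $X(u)$, and every variable has a nonzero coefficient in some equation.

Write the equations as $f_i=0$, and combine them into $\sum_iB^if_i=0$, as in [13, Lemma 2.1]. Here $B$ is an integer that exceeds the sum of the absolute values of the coefficients of each $f_i$, including its constant term. A sum $\sum_iB^in_i$ with integers $|n_i|<B$ vanishes only if every $n_i$ does. The combined equation therefore has the same Boolean solutions, and every variable has a nonzero coefficient in it. Its coefficients have polynomial length. This defines $S$.

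Assume that the conclusion of Proposition 15 holds, and suppose that $y$ is not $k$-separable. Choose an obstruction $\alpha$ for $(X,F_K)$ whose support $V$ is as small as possible, so that $|V|\le k$. The kernel of $M_X(V)$ is the line spanned by $\alpha$. Otherwise we could move $\alpha$ along an independent kernel vector until an entry first vanished, and obtain an obstruction with smaller support.

By Proposition 15, a positive multiple of $\alpha$ is an integer vector of $\ell_1$-norm at most $2^R$. Since the coordinates of $X$ include those of $E$, this vector is an obstruction for $(E,F_K)$. That contradicts Lemma 16.

Finally, suppose that $v_y$ has a trade of length $j$. Complementing its losing coalitions gives $2j$ winning coalitions that contain each player exactly $j$ times. Their total weight is $j\,w(N)$, and each weighs at least $w(N)/2$, so all are tied. Each is therefore $C_{X(u)}$ with $F_K(u)=1$, or the complement of $C_{X(u)}$ with $F_K(u)=-1$.

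Let $\alpha_u$ be $F_K(u)$ times the number of these coalitions that arise from $u$. Their $\pm1$ incidence vectors sum to zero. The coordinate of player $n-1$ gives $\sum_u\alpha_u=0$, and the first $n-2$ coordinates then give $\sum_u\alpha_uX(u)=0$. So $\alpha$ is an integer obstruction with $\|\alpha\|_1=2j$. Lemma 16 yields $j>2^{R-1}\ge2^{\sqrt\ell}=2^{n^\eta}$. □

*Proof of Theorem 7, part 2.* Suppose that one of the stated sequences of classes has an efficient learner. Algorithm 1 uses it to build a polynomial-time test.

---

**Algorithm 1** Given a circuit $E$ and an oracle $F:U\to\{-1,1\}$, accepts or rejects.

1. Construct the slice of Proposition 17 and the weights (1). Let $y(X(u))=F(u)$.
2. Run the learner with $\epsilon=\delta=1/4$. Reject if it does not return a hypothesis within its time bound.
   - To supply an example, draw $u$ uniformly and return $C_{X(u)}$, labeled winning if $F(u)=1$ and losing otherwise.
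   - To answer a membership query, compare the weights of the coalition and its complement. If they are tied, read $u$ from the one containing player $n-1$, and use $F(u)$ to answer according to $v_y$.
3. Draw a fresh uniform $u$. Accept if the hypothesis labels $C_{X(u)}$ according to $F(u)$, and reject otherwise.

---

First let $K$ be uniform, let $E$ be generated from $K$, and let $F=F_K$. By Proposition 17 and Lemma 8, with probability $1-o(1)$ the game $v_y$ belongs to the class being learned. The simulation is exact, so the test accepts with probability at least $(3/4)^2-o(1)=9/16-o(1)$.

Replacing $E$ by $E_0$ changes this probability negligibly, by Lemma 16. Since $E_0$ is independent of $K$, replacing $F_K$ by a uniformly random function also changes it negligibly.

In this last experiment, the fresh $u$ was previously submitted to the oracle with probability at most $\mathrm{poly}(\ell)/2^\ell$. Otherwise $F(u)$ is a uniform sign independent of the prediction. The test therefore accepts with probability at most $1/2+o(1)$, a contradiction. □

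**Remark 18.** The games in this proof are computed by circuits of size polynomial in $n$. The lower bound therefore persists if the learner is also allowed time polynomial in the circuit size of the target.

## 4 Conclusions

The constraints that made learning easy in [21] exclude majority rule, and we have shown that for finitely many universal axioms this is unavoidable. More generally, constraints on $k\le n$ coalitions that admit all weighted majority games can reduce the VC dimension to $k^{\Theta(n/k)}$ and no further. Trade robustness is optimal up to the constant in the exponent. Polynomial sample complexity becomes possible when $k$ is a constant fraction of $n$. Under LWE, polynomial running time becomes possible only at $k=(1+o(1))n$, essentially the point at which the constraints can express weightedness itself.

Three questions remain. When $k\to\infty$ and $k=o(n)$, our bounds on $\log\Lambda(n,k)$ differ by a factor of $2+o(1)$, and we do not know the right constant. We have not determined the computational complexity for $n-n^{1-\eta}<k\le n$. We also do not know whether Assumption 4 can be weakened to the existence of one-way functions.
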